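\documentclass[10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\newcommand{\F}{\mathcal{F}}
\newcommand{\model}[1]{[\![#1]\!]}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\Ser}{\mathrm{Ser}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\begin{document}

\title{How Much Independence Does Impossibility in Belief Merging Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The impossibility theorem of Mata D\'iaz and Pino P\'erez for belief merging assumes Independence under every integrity constraint. We determine which of these instances are needed. Let $m\geq 4$ be the number of valuations. First, under their Standard Domain postulate, each of the $\binom m2$ constraints with two models is indispensable, even if all other constraints and all eight fusion postulates are kept. Second, call an operator rich if every total preorder can be an agent's plausibility order. For rich operators satisfying the eight postulates, Independence under the three constraints $p$, $p\to q$ and $p\to\neg q$ forces a dictator under all constraints, and no two constraints do so. More generally, for every family of constraints we find exactly where Independence on that family forces a dictator, both for these operators and for rich basic operators satisfying Pareto. Third, we characterize the families on which a rich, anonymous, Paretian basic operator can be independent. Among constraints with at least two models, the largest such families have exactly $\binom m2$ members.
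\end{abstract}

\hspace*{0.45cm}{\sf Keywords:} Belief merging, integrity constraints, independence, Arrow's theorem

\section{Introduction}

A merging operator combines the beliefs of several agents under an integrity constraint \cite{KP02}. Mata D\'iaz and Pino P\'erez \cite{MP} proved a version of Arrow's theorem \cite{Ar63} for such operators: a basic fusion operator that satisfies Standard Domain, Pareto and Independence has a dictator. Their Independence postulate is a schema with one instance for each constraint. The instance for $\mu$ says that the result of merging under $\mu$ depends only on how the agents order the models of $\mu$.

With $m$ valuations there are about $2^m$ instances, and an application may care about very few of them.

\begin{example}
Several engineers diagnose a machine with many components. Let $p$ mean that the pump has failed and $q$ that the valve has failed. Three inspection reports are foreseen: $p$, $p\to q$ and $p\to\neg q$. The engineers ask that, after one of these reports, their opinions on the diagnoses it excludes should not affect the joint conclusion. They ask for no independence under any other constraint. Can they avoid a dictator?
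\end{example}

We determine how far the schema can be cut down. Under the hypotheses of \cite{MP}, the answer is a lower bound. For any two valuations there is an operator which satisfies all eight fusion postulates, Standard Domain, and every instance of Independence except the one for that pair, and which has no dictator (Theorem~\ref{th:SD}).

Standard Domain only asks that every pattern occur on every triple of valuations. When epistemic states are total preorders or ordinal conditional functions, with their usual plausibility orders, every total preorder occurs. We call an operator with this property \emph{rich}. For rich operators satisfying the eight postulates, the number of instances needed falls from $\binom m2$ to exactly three, whatever the size of the language (Corollary~\ref{cor:three}). In particular, within this class the engineers cannot avoid a dictator. The fall depends on postulate (ESF8). If we assume only the basic postulates, (ESF7) and the weaker (ESF8W), as Corollary~1 of \cite{MP} permits, all $\binom m2$ pairs are needed again (Corollary~\ref{cor:weak}).

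Both numbers come from our main result, Theorem~\ref{th:main}. Given a family $\F$ of constraints and a further constraint $M$, it decides by a simple closure operation whether Independence on $\F$ forces a rich operator to have a dictator under $M$. We also find the families that are compatible with anonymity for rich Paretian operators (Theorem~\ref{th:anon}).

Weak forms of independence have a long history in Social Choice Theory. Blau \cite{Bl71} showed that independence of the social ranking on all sets of a fixed size $k$, $2\le k<m$, implies binary independence. Kruger and Sanver \cite{KS18} showed that this can fail on restricted domains. Theorem~\ref{th:SD} is a failure of that kind, confined to one pair and compatible with Standard Domain and the fusion postulates. Campbell and Kelly \cite{CK00} studied which alternatives are relevant to each social comparison, and gave nondictatorial Paretian rules that depart only slightly from independence. Grether and Plott \cite{GP82} proved an impossibility theorem in which small sets need not be feasible. Gibbard, Hylland and Weymark \cite{GHW87} showed that an alternative common to all feasible sets allows one to avoid a dictator, but not in general to obtain anonymity. Our anchored families are their case, and our scores relative to reference worlds follow ideas of \cite{GHW87,CK00}. Further results on restricted agendas are surveyed in \cite{LW11}.

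As far as we know, none of this work characterizes the arbitrary families that force a dictator. The setting also differs from that of \cite{GP82,GHW87}: a merging operator is defined, rational and Paretian under every constraint, and we restrict only Independence. Our proofs adapt the classical propagation of decisiveness \cite{Ar63,MP}, and use Condorcet's cycle and the four-element cycle of Sen's liberal paradox \cite{Se70}.

Section~\ref{sec:pre} recalls the framework, and Section~\ref{sec:loc} introduces the local postulates. Section~\ref{sec:imp} states the main results. The operators which show that they are sharp are built in Section~\ref{sec:ex}. Section~\ref{sec:fin} lists open questions. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

Let $W$ be the set of valuations, or \emph{worlds}, of a finite propositional language with at least two variables, and put $m=|W|$. The set of models of $\varphi$ is $\model\varphi$. A \emph{pair} is a two-element subset of $W$. A total preorder $\succeq$ has strict part $\succ$ and indifference $\simeq$, and $\max(S,\succeq)$ is the set of best elements of $S$.

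An \emph{epistemic space} is a set $\mathcal E$ of states with a map $B$ onto the consistent formulas, up to equivalence. The agents are the positive integers. A \emph{society} $N$ is a finite nonempty set of agents, and an \emph{$N$-profile} is a tuple $\Phi=(E_i)_{i\in N}$ of states. A combination operator maps a profile $\Phi$ and a state $E$, the integrity constraint, to a state $\nabla(\Phi,E)$.

We use the postulates of \cite{MP} only through their semantic forms, which we now recall. Numbers refer to the arXiv version of June 2016.

The basic postulates (ESF1)--(ESF4) hold iff there is an \emph{assignment} $\Phi\mapsto{\succeq_\Phi}$ of total preorders on $W$, depending only on the list of states in increasing order of the agents, such that
\[
\model{B(\nabla(\Phi,E))}=\max(\model{B(E)},\succeq_\Phi).
\]
The assignment is then unique \cite[Theorem 1]{MP}. From now on, \emph{operator} means an operator satisfying these four postulates. We write $C_\Phi(S)=\max(S,\succeq_\Phi)$. The preorder assigned to the one-agent profile $E$ is $\succeq_E$, and $\succeq_i$ abbreviates $\succeq_{E_i}$.

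Let $\Phi_1,\Phi_2$ be the restrictions of $\Phi$ to the parts of any partition of $N$ into two societies. By \cite[Proposition 2]{MP}, the postulates (ESF5), (ESF6), (ESF7), (ESF8) and (ESF8W) are equivalent, in this order, to the following properties.
\begin{description}
\item[1] Different states have different preorders $\succeq_E$.
\item[2] If $\bigcap_{i\in N}\model{B(E_i)}$ is nonempty, it equals $C_\Phi(W)$.
\item[3] If $x\succeq_{\Phi_1}y$ and $x\succeq_{\Phi_2}y$, then $x\succeq_\Phi y$.
\item[4] If $x\succeq_{\Phi_1}y$ and $x\succ_{\Phi_2}y$, then $x\succ_\Phi y$.
\item[4$'$] If $x\succ_{\Phi_1}y$ and $x\succ_{\Phi_2}y$, then $x\succ_\Phi y$.
\end{description}
An \emph{ES fusion operator} satisfies Properties 1--4. Given Properties 3 and 4, Property 2 follows from its one-agent case \cite[Proposition 1]{MP}. We call an operator \emph{reinforcing} if it satisfies 3 and 4, and \emph{weakly reinforcing} if it satisfies 3 and 4$'$.

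The social postulates have the following forms \cite[Observation 1 and Propositions 7, 8, 10]{MP}.
\begin{description}
\item[(ESF-SD)] Every total preorder on three worlds is the restriction of some $\succeq_E$.
\item[(ESF-P)] If $x\succ_i y$ for all $i\in N$, then $x\succ_\Phi y$.
\item[(ESF-I)] For each $N$, the restriction of $\succeq_\Phi$ to a pair depends only on the restrictions of the $\succeq_i$ to that pair.
\item[(ESF-D)] Each $N$ has an agent $d$ such that, in all $N$-profiles, $x\succ_d y$ implies $x\succ_\Phi y$.
\end{description}
An operator is \emph{Paretian} if it satisfies (ESF-P). Reinforcing operators are weakly reinforcing, and these are Paretian by induction on $|N|$. The impossibility theorem \cite[Theorem 6]{MP} states that (ESF-SD), (ESF-P) and (ESF-I) imply (ESF-D).

\section{Local independence}\label{sec:loc}

\subsection{Postulates}

We identify a constraint with its set of models. Nothing is to be decided under a constraint with one model, so a \emph{constraint} will be a set $S\subseteq W$ with $|S|\geq2$. A \emph{family} is a set of constraints.

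\begin{definition}[Local postulates]
An operator is \emph{independent at $S$} if $C_\Phi(S)=C_{\Phi'}(S)$ whenever $\Phi,\Phi'$ are profiles of the same society and each agent orders $S$ in the same way in both. It is \emph{independent on $\F$} if it is independent at every $S\in\F$. It is \emph{dictatorial at $M$} if each society $N$ has an agent $d$ with $C_\Phi(M)\subseteq\max(M,\succeq_d)$ for all $N$-profiles $\Phi$.
\end{definition}

These are the syntactic postulates (ESF-I) and (ESF-D) of \cite{MP} with the constraint held fixed. Note that independence at $S$ concerns only the best worlds of $S$. It says nothing about how society ranks the rest of $S$.

\begin{definition}[Rich and anonymous operators]
An operator is \emph{rich} if every total preorder on $W$ is $\succeq_E$ for some state $E$. It is \emph{anonymous} if $\succeq_\Phi$ does not change when the states in $\Phi$ are permuted among the agents.
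\end{definition}

Richness implies (ESF-SD). It holds for every structure preserving assignment on the space of total preorders, such as those of the sum, max and projective operators of \cite{MP}.

\subsection{Families of constraints}

\begin{definition}[Closed sets and spreading pairs]
Fix a family $\F$. A set $V\subseteq W$ is \emph{closed} if
\[
S\in\F\ \text{ and }\ |S\cap V|\geq2\quad\text{imply}\quad W\setminus S\subseteq V .
\]
The least closed set containing the pair $\{x,y\}$ is denoted $\cl{x,y}$. The pair \emph{spreads} if $\cl{x,y}=W$.
\end{definition}

The set $W$ is closed and so is any intersection of closed sets, so $\cl{x,y}$ exists. To compute it, start with $\{x,y\}$ and keep adding the complement of any member of $\F$ that contains two of the worlds obtained so far. A pair that lies in no member of $\F$ other than $W$ is closed, and so does not spread.

\begin{definition}[Binding families]
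A family is \emph{anchored} if some world belongs to all its members. It is \emph{exceptional} if it has two disjoint pairs $A,A'$ as members and all its other members contain $A\cup A'$. It is \emph{binding} if it is neither anchored nor exceptional.
\end{definition}

\begin{example}\label{ex:three}
Partition $W$ into nonempty sets $W_1,W_2,W_3$ and let $\F$ consist of their complements. The constraints $p$, $p\to q$, $p\to\neg q$ form such a family. No world lies in all three members and no two members are disjoint, so $\F$ is binding. Moreover every pair $\{x,y\}$ spreads. Indeed, we may assume $x\in W_1$ and $y\notin W_3$. The closure of the pair then receives $W_3$, next $W_2$, and last $W_1$.
\end{example}

\section{Impossibility with few constraints}\label{sec:imp}

\subsection{A lower bound under Standard Domain}

Independence at all pairs is equivalent to (ESF-I). Our first result says that, under Standard Domain alone, no pair can be left out.

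\begin{theorem}\label{th:SD}
For every pair $\{x,y\}$ there are an epistemic space and an ES fusion operator on it which satisfies {\rm(ESF-SD)} and {\rm(ESF-P)}, is independent at every constraint other than $\{x,y\}$, and is not dictatorial at $W$. Hence {\rm(ESF-SD)}, {\rm(ESF-P)} and independence on $\F$ imply {\rm(ESF-D)} iff $\F$ contains all $\binom m2$ pairs. The same holds within the class of ES fusion operators.
\end{theorem}

\subsection{Coalitions and propagation}\label{sec:prop}

In this subsection we fix a family $\F$ that is not anchored, a rich Paretian operator that is independent on $\F$, and a society $N$.

Choose one state for each total preorder. A \emph{table} is a map $u:W\to\mathbb R_{\geq0}^N$. It stands for the profile of chosen states in which agent $i$ orders the worlds by the coordinate $u_i$, larger values being better. For vectors, $\alpha\gg\beta$ means that $\alpha_i>\beta_i$ for all $i$.

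For $D\subseteq N$ and distinct worlds $a,b$, the \emph{duel} $[D;a,b]$ is the following profile of chosen states. The agents in $D$ have $b\succ a$, the others have $a\succ b$, and everybody ties all the remaining worlds below both.

\begin{definition}[Configurations and weak coalitions]
A \emph{$D$-configuration} is a triple $(y,x,u)$, where $y\neq x$ are worlds and $u$ is a table with $u(y)\gg0$, $u(x)\gg0$ and $u_i(x)>u_i(y)$ for all $i\in D$. The coalition $D$ is \emph{weak} if there is a $D$-configuration such that $\{x,y\}$ spreads and $y\in C_u(W)$.
\end{definition}

Thus a weak coalition is overruled at least once. In the usual proof of Arrow's theorem, binary independence allows one to forget all worlds except $x$ and $y$. Here they have to be cleared away gradually, by changing the table outside one member of $\F$ at a time.

\begin{definition}[Moves]
Let $(y,x,u)$ be a $D$-configuration and let $x,y\in S\in\F$. A \emph{move through $S$} leads to any $D$-configuration $(y',x',u')$ such that:
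\begin{enumerate}
\item[(i)] $u'=u$ on $S$, and $u'=0$ outside $S\cup\{x',y'\}$;
\item[(ii)] either $y'=y$, or $y'\notin S$ and $u'(y')\gg u(y)$;
\item[(iii)] either $x'=x$, or $x'\notin S$ and $u(x)\gg u'(x')$.
\end{enumerate}
\end{definition}

Fix an inclusion-minimal subfamily $T_1,\dots,T_k$ of $\F$ with empty intersection. Then $k\geq2$. If $k\geq3$, minimality gives, for each $j$, a world $a_j$ which lies in $T_l$ exactly when $l\neq j$. The \emph{base pairs} are the following:
\begin{itemize}
\item the pairs that are members of $\F$;
\item if $k=2$, the pairs contained in $T_1$ or in $T_2$;
\item if $k\geq3$, the pairs contained in $\{a_1,a_2,a_3\}$.
\end{itemize}

\begin{proposition}[Reduction lemma]\label{pr:red}
Every base pair spreads. Let $(y,x,u)$ be a $D$-configuration such that $\{x,y\}$ spreads, and let $(a,b)$ be a base pair in either order. Then some sequence of moves, along which all pairs spread, leads from $(y,x,u)$ to a configuration $(a,b,u')$ whose table stands for $[D;a,b]$.
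\end{proposition}

\begin{proposition}[Propagation lemma]\label{pr:prop}
If $D$ is weak, then $a\in C_{[D;a,b]}(W)$ for every base pair $(a,b)$ in either order.
\end{proposition}

\begin{proposition}\label{pr:union}
If $\F$ is binding, the union of two disjoint weak coalitions is weak. Consequently there is $d\in N$ such that $\{d\}$ is not weak.
\end{proposition}

The next fact is purely combinatorial. For reinforcing operators, it will allow one extra agent to bring a given spreading pair to the top of a constraint.

\begin{proposition}\label{pr:comb}
Suppose that $\{x,y\}$ spreads, and let $S$ be inclusion-minimal among the members of $\F$ containing $x$ and $y$. For every $w\in S\setminus\{x,y\}$, at least one of $\{w,x\}$ and $\{w,y\}$ spreads.
\end{proposition}

\subsection{Impossibility results}

\begin{theorem}[Local impossibility theorem]\label{th:imp}
Let $\F$ be binding and let $\nabla$ be a rich Paretian operator that is independent on $\F$. Then every society $N$ has an agent $d$ such that, for every $N$-profile $\Phi$ and every spreading pair $\{x,y\}$ with $x\succ_d y$:
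\begin{enumerate}
\item[(i)] $y\notin C_\Phi(S)$ whenever $x,y\in S\in\F$;
\item[(ii)] if $\nabla$ is reinforcing, then $x\succ_\Phi y$.
\end{enumerate}
\end{theorem}

This theorem accounts for every case in which a dictator is forced.

\begin{theorem}[Main theorem]\label{th:main}
Let $\F$ be a family and $M$ a constraint.
\begin{enumerate}
\item[(a)] Every rich reinforcing operator independent on $\F$ is dictatorial at $M$ iff $\F$ is binding and every pair in $M$ spreads.
\item[(b)] Every rich Paretian operator independent on $\F$ is dictatorial at $M$ iff $\F$ is binding, every pair in $M$ spreads, and every pair in $M$ lies in some $S\in\F$ with $S\subseteq M$.
\end{enumerate}
Part (a) remains true with ES fusion operators in place of reinforcing operators. Part (b) remains true with weakly reinforcing operators in place of Paretian operators.
\end{theorem}

\begin{corollary}\label{cor:three}
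A rich reinforcing operator that is independent at $p$, $p\to q$ and $p\to\neg q$ satisfies {\rm(ESF-D)} and the whole of {\rm(ESF-I)}. For any two constraints, some rich ES fusion operator is independent at both and is not dictatorial at $W$.
\end{corollary}

\begin{corollary}\label{cor:weak}
A rich Paretian operator that is independent at $p$, $p\to q$ and $p\to\neg q$ is dictatorial at $W$. However, independence on $\F$ forces {\rm(ESF-D)} on all rich weakly reinforcing operators iff $\F$ contains all $\binom m2$ pairs.
\end{corollary}

\begin{example}
Let $\F=\{\model p,\model{\neg p}\}$. The spreading pairs are those whose worlds agree on $p$. With at least three variables $\F$ is binding, so every rich Paretian operator independent on $\F$ is dictatorial at $p$ and at $\neg p$. With two variables $\F$ is exceptional, and no dictator is forced anywhere.

Now let $\F$ consist of all literals. It is binding, and a pair spreads unless its worlds differ on every variable. For rich ES fusion operators, a dictator is therefore forced exactly at the constraints that contain no two such opposite worlds.
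\end{example}

\subsection{Anonymous operators}

The operators of \cite{KP02} are anonymous, which is much stronger than having no dictator. We now find how much independence is compatible with this requirement.

\begin{definition}[Staircase]
The \emph{staircase} of an enumeration $w_1,\dots,w_m$ of $W$ is the family of the $\binom m2$ sets $\{w_1,\dots,w_j\}\cup\{w_l\}$ with $1\leq j<l\leq m$.
\end{definition}

\begin{theorem}\label{th:anon}
For a family $\F$ the following statements are equivalent:
\begin{enumerate}
\item[(i)] Some rich anonymous Paretian operator is independent on $\F$.
\item[(ii)] Some rich anonymous ES fusion operator is independent on $\F$.
\item[(iii)] $\F$ is contained in a staircase.
\end{enumerate}
In particular, a rich anonymous Paretian operator is independent at no more than $\binom m2$ of the $2^m-m-1$ constraints, and this bound is attained.
\end{theorem}

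\section{Concrete examples of partially independent operators}\label{sec:ex}

In this section the states are the total preorders on $W$, with $\model{B(\succeq)}=\max(W,\succeq)$. For nonempty $X\subseteq W$, let $E_X$ be the preorder with top level $X$ and all other worlds tied. An assignment defines an operator by $\nabla(\Phi,E)=E_X$, where $X=C_\Phi(\model{B(E)})$.

\subsection{Four classes of operators}

We use three kinds of components.
\begin{itemize}
\item Let $g$ map total preorders to total preorders. The assignment $\Ser(g)$ compares two worlds as $g(\succeq_i)$ does, for the first agent $i$ such that $g(\succeq_i)$ does not tie them. It ties them if there is no such agent. We write $\Ser$ when $g$ is the identity.
\item $\Rev$ is defined like $\Ser$, with the last agent in place of the first.
\item For a real function $s$, the assignment $\Sum(s)$ orders the worlds $w$ by $\sum_{i\in N}s(\succeq_i,w)$.
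\end{itemize}
The assignment $\mathrm{lex}(f_1,\dots,f_r)$ compares two worlds by the first component that does not tie them, and ties them if all components do.

\paragraph{Collapsing operators.}
Let $V\subsetneq W$. The preorder $g_V(\succeq)$ is obtained from $\succeq$ by merging into one top level all worlds that are strictly above every world of $W\setminus V$. Only worlds of $V$ are merged. The operator $\nabla^V$ is given by $\mathrm{lex}(\Ser(g_V),\Rev)$.

\paragraph{Reference operators.}
We define a set $K$ and a score $\sigma(\succeq,\cdot)$ on $K$ in two cases.
\begin{itemize}
\item $K=\{a\}$ is a single world, and $\sigma(\succeq,a)=1$.
\item $K=A\cup A'$ for disjoint pairs $A,A'$. A \emph{cut} is a gap between consecutive levels of the restriction of $\succeq$ to $K$. For each of $A,A'$ that is not tied, choose a cut separating its two worlds, and choose the same cut for both whenever this is possible. The choices are to depend only on the restriction to $K$. Let $\sigma(\succeq,v)$ be the number of distinct chosen cuts below $v$.
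\end{itemize}
Put $s(\succeq,w)=\max\big(\{0\}\cup\{\sigma(\succeq,v):v\in K,\ w\succeq v\}\big)$. The assignment $\mathrm{lex}(\Sum(s),\Ser)$ gives the operator $\nabla^a$ in the first case and $\nabla^{A,A'}$ in the second.

\paragraph{Deferring operators.}
Let $\{x,y\}$ be a pair in $M$. Fix a linear order $L$ that lists, from the top, first $W\setminus M$, then $x$, then $y$, then the rest of $M$. The operator $\nabla^L$ uses the preorder of the first agent, except that $x$ and $y$ are compared as by the first agent whose state is not $L$. If all states are $L$, it uses $L$. The result is a total preorder because $x$ and $y$ are adjacent in $L$.

\paragraph{Staircase operators.}
Fix an enumeration $w_1,\dots,w_m$. Let $s_j(\succeq,w)$ be $1$ if $w\succeq w_j$ and $0$ otherwise. Let $t_j(\succeq,w)$ be $1$ if $w\succ w_j$ and $0$ otherwise. The operator $\nabla^{\rm st}$ is given by
\[
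\mathrm{lex}\big(\Sum(s_1),\Sum(t_1),\dots,\Sum(s_m),\Sum(t_m)\big).
\]

\subsection{Behavior of the examples}

\begin{proposition}\label{pr:ex}
All these operators are rich and have the properties listed in Table~\ref{tab}.
\end{proposition}

\begin{table}[h]
\centering
\caption{Properties of the operators of Section~\ref{sec:ex}}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Operator & Class & Independent at $S$ if & Not dictatorial at\\
\hline
$\nabla^V$ & ES fusion & $|S\cap V|\leq1$ or $S\supseteq W\setminus V$ & any $M$ with $|M\cap V|\geq2$\\
$\nabla^a$ & ES fusion & $a\in S$ & any pair containing $a$\\
$\nabla^{A,A'}$ & ES fusion & $S\in\{A,A'\}$ or $S\supseteq A\cup A'$ & $A$, $A'$\\
$\nabla^L$ & weakly reinforcing & $\{x,y\}\not\subseteq S$ or $S\not\subseteq M$ & $M$\\
$\nabla^{\rm st}$ & ES fusion, anonymous & $S$ is in the staircase & any constraint\\
\hline
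\end{tabular}
\end{table}

\section{Final remarks and perspectives}\label{sec:fin}

The least number of instances of Independence that forces (ESF-D) is now known in three settings. It is $\binom m2$ for ES fusion operators with Standard Domain, $\binom m2$ for rich weakly reinforcing operators, and $3$ for rich ES fusion operators. Thus two distinctions that play no role in the original impossibility theorem become decisive when Independence is local: Standard Domain against richness, and (ESF8W) against (ESF8).

We leave two questions open. The operator $\nabla^L$ violates (ESF6), so our results do not give the number for rich quasifusion operators, which satisfy (ESF1)--(ESF7) and (ESF8W). It would also be interesting to know how the number changes when every total preorder is required to occur on every set of $k$ worlds, for $3<k<m$.

\appendix
\section{Proofs}\label{app}

The proof of Proposition~\ref{pr:ex}, given last, uses none of our other results.

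\pf{Theorem \ref{th:SD}}
Let $\mathcal E$ be the set of total preorders on $W$ that satisfy at least one of the following conditions:
\begin{enumerate}
\item[(1)] $x\simeq y$;
\item[(2)] $x$ and $y$ are both strictly above all other worlds;
\item[(3)] $x$ or $y$ is in the bottom level.
\end{enumerate}
Every $E_X$ satisfies (1) or (3). Hence $\mathcal E$ is an epistemic space, and the collapsing operator $\nabla^V$ with $V=\{x,y\}$ restricts to an operator on it. By Proposition~\ref{pr:ex} the restriction is an ES fusion operator, and so it is Paretian.

To check (ESF-SD), take a total preorder on three worlds. If they do not include both $x$ and $y$, extend it to $W$ so that $x\simeq y$. If they are $x,y,z$, tie all remaining worlds with $z$. This extension satisfies (2) if $z$ is strictly below both $x$ and $y$, and (3) otherwise.

Let $S\neq\{x,y\}$ be a constraint. If $|S\cap V|\leq1$, independence at $S$ is given by Proposition~\ref{pr:ex}. Otherwise $S$ contains $x$, $y$ and a third world $z$. The map $g_V$ changes a preorder exactly when (2) holds and (1) fails, and then it just ties $x$ with $y$. For a preorder in $\mathcal E$, this happens exactly when $x\not\simeq y$, $x\succ z$ and $y\succ z$, since these conditions exclude (1) and (3). So the restriction of $\succeq$ to $S$ determines that of $g_V(\succeq)$, and the operator is independent at $S$.

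The two profiles that rule out a dictator for $\nabla^V$ in the proof of Proposition~\ref{pr:ex} use only states of $\mathcal E$. So the operator is not dictatorial at $W$, and (ESF-D) fails. Conversely, independence at all pairs is (ESF-I), and then \cite[Theorem 6]{MP} applies.\qed

\pf{Proposition \ref{pr:red}}
\emph{Step 1: base pairs spread.} The closure of a pair that belongs to $\F$ contains the pair and its complement. If $k=2$, the closure of a pair in $T_1$ contains $W\setminus T_1\supseteq T_2$, hence also $W\setminus T_2$, so it is $W$. Pairs in $T_2$ are symmetric. If $k\geq3$, then $\cl{a_1,a_2}$ contains $W\setminus T_3$, and so $a_3$. Every $T_j$ contains two of $a_1,a_2,a_3$, so the closure contains $\bigcup_j(W\setminus T_j)=W$. The other two pairs are symmetric.

\smallskip
\emph{Step 2: moves at the level of pairs.} For ordered pairs of distinct worlds, write $(y,x)\to(y',x')$ if some $S\in\F$ contains $x$ and $y$, with $y'\in\{y\}\cup(W\setminus S)$ and $x'\in\{x\}\cup(W\setminus S)$.

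Such a step can be carried out by a move through $S$ from any $D$-configuration on $(y,x)$. In the coordinates of $D$ it suffices to take the new values close enough to $u(y)$ and $u(x)$. If the pair changes, we can also ensure that
\begin{equation}\label{eq:pol}
u'_i(y')>u'_i(x')\quad\text{for all }i\notin D,
\end{equation}
by taking $u'_i(y')$ large if $y'\ne y$, or $u'_i(x')$ small and positive if $x'\neq x$. We always do so. A move that keeps the pair, which we call \emph{idle}, preserves \eqref{eq:pol}.

If $(y,x)\to(y',x')$, then $\cl{x',y'}\subseteq\cl{x,y}$. Hence every pair on a path that ends at a base pair spreads.

\smallskip
\emph{Step 3: from a spreading pair $(y,x)$, every ordered pair can be reached.} Call an unordered pair \emph{attained} if it can be reached in at least one order. Let $V\supseteq\{x,y\}$ be a maximal set all of whose pairs are attained. Let $S\in\F$ with $|S\cap V|\geq2$, and consider a pair in $V\cup(W\setminus S)$.
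\begin{itemize}
\item If it is contained in $S$, it is contained in $V$ and so is attained.
\item If it is disjoint from $S$, it is reached in one step from any pair in $S\cap V$.
\item If it is $\{v,z\}$ with $v\in S\cap V$ and $z\notin S$, take another $v'\in S\cap V$. The pair is reached from $\{v,v'\}$ by replacing $v'$ with $z$.
\end{itemize}
By maximality $W\setminus S\subseteq V$. So $V$ is closed, and $V=W$. Thus every unordered pair is attained from any spreading pair.

Next, some base pair can be reversed. If $k=2$, a pair in $T_1$ leads to a pair in $T_2$, which leads back to the first pair in either order. If $k\geq3$, use
\[
(a_1,a_2)\to(a_3,a_2)\to(a_3,a_1)\to(a_2,a_1),
\]
through $T_3$, $T_1$ and $T_2$, or the same path with the indices $1$ and $2$ exchanged. So both orders of one base pair can be reached from $(y,x)$. That pair spreads, so every unordered pair is attained from it. Exchanging the two coordinates preserves $\to$, and therefore both orders of every pair can be reached.

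\smallskip
\emph{Step 4: clearing the table.} We reach $(a,b)$ by moves that change the pair at least once and leave a table equal to $0$ outside $\{a,b\}$. By \eqref{eq:pol}, such a table stands for $[D;a,b]$.
\begin{itemize}
\item If $\{a,b\}\in\F$, go to $(b,a)$, then to $(a,b)$, and make an idle move through $\{a,b\}$.
\item If $k=2$ and, say, $\{a,b\}\subseteq T_1$, go to a pair in $T_2$ and move through $T_2$ to $(a,b)$. The table is now $0$ outside $T_2\cup\{a,b\}$. Finish with an idle move through $T_1$.
\item In the remaining case $k\geq3$, and by symmetry we may assume $(a,b)=(a_3,a_1)$. Go to $(a_1,a_2)$. From there, make idle moves through $T_4,\dots,T_k$, move through $T_3$ to $(a_3,a_2)$, move through $T_1$ to $(a_3,a_1)$, and make an idle move through $T_2$. In these $k$ moves only $a_3$ and $a_1$ receive new nonzero values. Every other world lies outside some $T_j$, so it is set to $0$ by the move through $T_j$ and stays at $0$.\qed
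\end{itemize}

\pf{Proposition \ref{pr:prop}}
By Proposition~\ref{pr:red}, it suffices to show that if $y\in C_u(W)$ and a move through $S$ leads from $(y,x,u)$ to $(y',x',u')$, then $y'\in C_{u'}(W)$.

Independence gives $y\in C_u(S)=C_{u'}(S)$. Also $y'\succeq_{u'}y$, either trivially or by (ESF-P). So $y'\succeq_{u'}w$ for all $w\in S$, and in particular for $w=x$. If $w\notin S\cup\{y'\}$, then $u'(x)\gg u'(w)$, so $y'\succeq_{u'}x\succ_{u'}w$.\qed

\pf{Proposition \ref{pr:union}}
Let $v_1,\dots,v_r$ be distinct worlds, with $r\ge3$ and indices modulo $r$. Let $G_1,\dots,G_r$ be disjoint, possibly empty, sets with union $N$. The associated \emph{cyclic profile} is the profile of chosen states in which the agents of $G_j$ have
\[
v_{j+1}\succ v_{j+2}\succ\dots\succ v_{j-1}\succ v_j
\]
and tie all other worlds at the bottom. The agents of $G_j$ prefer $v_{j+1}$ to $v_j$, and all others prefer $v_j$ to $v_{j+1}$. The social preorder of this profile has three properties.
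\begin{enumerate}
\item[(C1)] If $G_j=\emptyset$, then $v_j\succ v_{j+1}$. This is (ESF-P).
\item[(C2)] If $G_j$ is weak, $\{v_j,v_{j+1}\}$ is a base pair, and some $S\in\F$ meets $\{v_1,\dots,v_r\}$ exactly in that pair, then $v_j\succeq v_{j+1}$. Indeed, the profile agrees on $S$ with $[G_j;v_j,v_{j+1}]$, so Proposition~\ref{pr:prop} and independence at $S$ apply.
\item[(C3)] If $v_{j+1}$ is a best world of $W$ and $\{v_j,v_{j+1}\}$ spreads, then $N\setminus G_j$ is weak. This is the definition of a weak coalition.
\end{enumerate}
By (ESF-P), all best worlds are among the $v_j$.

Let $D_1,D_2$ be disjoint and weak, and put $D_3=N\setminus(D_1\cup D_2)$.

\smallskip
\emph{Case $k\geq3$.} Take $r=3$, $v_j=a_j$ and $G_j=D_j$. Applying (C2) with $T_3$ and with $T_1$ gives $v_1\succeq v_2\succeq v_3$. So $v_1$ is a best world, and $N\setminus D_3$ is weak by (C3).

\smallskip
\emph{Case $k=2$.} We first show that exactly one of any two complementary coalitions $D$ and $N\setminus D$ is weak. For a base pair $\{a,b\}$, one of $a,b$ is a best world of $[D;a,b]=[N\setminus D;b,a]$, so at least one of the coalitions is weak. Suppose that both are. Take $v_1,v_2\in T_1$ and $v_3,v_4\in T_2$, with $(G_1,G_2,G_3,G_4)=(D,\emptyset,N\setminus D,\emptyset)$. Then (C1) and (C2) give $v_1\succeq v_2\succ v_3\succeq v_4\succ v_1$, a contradiction.

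Suppose next that there are three worlds $v_1,v_2,v_3$ all of whose pairs spread. Take $G_j=D_j$. By (C3), $N\setminus D_j$ is weak for some $j$. Since $D_1$ and $D_2$ are weak, we must have $j=3$, as required.

Such a triple exists if $T_1$ or $T_2$ has at least three elements. So assume that both are pairs. As $\F$ is not exceptional, it has a third member $U$ that does not contain $T_1\cup T_2$.

If $|U|\geq3$, choose a three-element set $X$ with $U\cap(T_1\cup T_2)\subseteq X\subseteq U$. Let $t\in X$. One of $T_1,T_2$ avoids $t$, and so it is contained in $(X\setminus\{t\})\cup(W\setminus U)$. Hence it is contained in the closure of the pair $X\setminus\{t\}$, and this pair spreads. Thus $X$ is a triple of the required kind.

If $|U|=2$, the three edges $T_1,T_2,U$ form vertex-disjoint paths. List their vertices as $v_1,\dots,v_r$ so that the edges are $\{v_j,v_{j+1}\}$ for three indices $j<r$. Let the sets $G_j$ at these indices be $D_1,D_2,D_3$, and let all other $G_j$ be empty. If $D_3$ were weak, (C1) and (C2) would give $v_1\succeq\dots\succeq v_r\succ v_1$. So $D_3$ is not weak, and its complement is.

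\smallskip
Finally, $N$ is not weak, by (ESF-P). Hence not all singletons are weak.\qed

\pf{Proposition \ref{pr:comb}}
Suppose that $X=\cl{w,x}$ and $Y=\cl{w,y}$ both differ from $W$. Since $\{x,y\}$ spreads, $y\notin X$ and $x\notin Y$. Put $R=X\cap Y$. It contains $w$ and $W\setminus S$, and contains neither $x$ nor $y$.

Let $T\in\F$ have at least two worlds in $R\cup\{x,y\}$. We claim that $T$ has two worlds in $X$ and two in $Y$.
\begin{itemize}
\item This is clear if $|T\cap R|\geq2$.
\item If $x,y\in T$, then by minimality either $T=S$ or $T\not\subseteq S$. In both cases $T$ meets $R$, and the claim follows.
\item Otherwise $T$ contains a world of $R$ and exactly one of $x,y$, say $x$. Then $|T\cap X|\geq2$, so $y\in W\setminus T\subseteq X$. Hence this case does not occur.
\end{itemize}
The claim gives $W\setminus T\subseteq R$. So $R\cup\{x,y\}$ is closed, and therefore equals $W$. But then every $T\in\F$ has two worlds in it and satisfies $W\setminus T\subseteq R$. Thus every member of $\F$ contains $x$, although $\F$ is not anchored.\qed

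\pf{Theorem \ref{th:imp}}
For each society, Proposition~\ref{pr:union} gives an agent $d$ such that $\{d\}$ is not weak.

(i) Suppose that $y\in C_\Phi(S)$. Take a table $u$ that is positive on $S$, is zero elsewhere, and gives each agent the same order on $S$ as $\Phi$ does. Then $y\in C_u(S)$ by independence, and $y\in C_u(W)$ by (ESF-P). So $(y,x,u)$ shows that $\{d\}$ is weak, a contradiction.

(ii) We first prove the following statement about $N$-profiles.
\begin{quote}
$(*)$ If $\{v,w\}$ spreads and $v,w\in S\in\F$, then the social comparison of $v$ and $w$ depends only on how the agents order $S$.
\end{quote}
It suffices to treat $S$ minimal among the members containing $v$ and $w$. Take a society $N^+$ with $|N|+1$ agents, and let $d^+$ be the agent given by (i) for $N^+$. By richness, fix a state in which $v$ and $w$ are tied and strictly above all other worlds. For an $N$-profile $\Psi$, let $\Psi^+$ be the $N^+$-profile in which $d^+$ has this state and the other agents have the states of $\Psi$, in the same order.

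The assignment depends only on the list of states, and $d^+$ ties $v$ and $w$. So Properties 3 and 4 show that $\Psi^+$ and $\Psi$ compare $v$ and $w$ in the same way. By Proposition~\ref{pr:comb}, every other world of $S$ forms a spreading pair with $v$ or with $w$, and $d^+$ ranks it below both. By (i) it is not in $C_{\Psi^+}(S)$. Therefore
\[
C_\Psi(\{v,w\})=C_{\Psi^+}(\{v,w\})=C_{\Psi^+}(S).
\]
By independence at $S$ in the society $N^+$, the right-hand side depends only on how the agents of $\Psi$ order $S$. This proves $(*)$.

Now suppose that $\{x,y\}$ spreads, $x\succ_d y$ and $y\succeq_\Phi x$. Let $u$ be a positive table with the same individual preorders as $\Phi$. A spreading pair lies in some member of $\F$, so $(*)$ gives $y\succeq_u x$.

Consider a move from the $\{d\}$-configuration $(y,x,u)$ to $(y',x',u')$. By $(*)$ and (ESF-P),
\[
y'\succeq_{u'}y\succeq_{u'}x\succeq_{u'}x'.
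\]
The same argument applies to every move of the sequence given by Proposition~\ref{pr:red}, since all its pairs spread. We obtain a base pair with $a\succeq b$ in the duel $[\{d\};a,b]$. By (ESF-P), $a$ is then a best world of this duel. So $\{d\}$ is weak, a contradiction.\qed

\pf{Theorem \ref{th:main}}
({\em If parts}) Take $d$ from Theorem~\ref{th:imp}. Let $x,y\in M$ with $x\succ_d y$; we must show that $y\notin C_\Phi(M)$. In case (a) this follows from Theorem~\ref{th:imp}(ii). In case (b), take $S\in\F$ with $\{x,y\}\subseteq S\subseteq M$. Theorem~\ref{th:imp}(i) gives $y\notin C_\Phi(S)$, and so $y\notin C_\Phi(M)$.

({\em Only if parts}) For each way in which the conditions can fail, we give an operator from Proposition~\ref{pr:ex} that is independent on $\F$ and not dictatorial at $M$.

Suppose that a pair $\{x,y\}\subseteq M$ does not spread, and put $V=\cl{x,y}\neq W$. Since $V$ is closed, every $S\in\F$ satisfies $|S\cap V|\leq1$ or $S\supseteq W\setminus V$. So $\nabla^V$ is as required. From now on, assume that all pairs in $M$ spread.

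Suppose that a world $a$ belongs to all members of $\F$. Then $W\setminus\{a\}$ is closed, so every spreading pair contains $a$. Hence $M$ is a pair containing $a$, and $\nabla^a$ is as required.

Suppose that $\F$ is exceptional, with pairs $A,A'$. Let $\{x,y\}$ be any other pair. The set $\{x,y\}\cup(W\setminus(A\cup A'))$ meets each of $A,A'$ at most once and contains the complement of every other member. So it is closed and differs from $W$, and $\{x,y\}$ does not spread. Hence $M\in\{A,A'\}$, and $\nabla^{A,A'}$ is as required.

These three operators are rich ES fusion operators, so they serve for both versions of (a) and of (b). For (b) one case remains: some pair $\{x,y\}\subseteq M$ lies in no member of $\F$ contained in $M$. Then the rich, weakly reinforcing operator $\nabla^L$ is as required.\qed

\pf{Corollary \ref{cor:three}}
Example~\ref{ex:three} and Theorem~\ref{th:imp}(ii) give (ESF-D). We prove (ESF-I) by induction on $|N|$, the case of one agent being trivial. If the dictator $d$ of $N$ does not tie $x$ and $y$, society follows $d$. If $d$ ties them, Properties 3 and 4 show that $N$ compares them as $N\setminus\{d\}$ does, and the induction hypothesis applies.

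Given two constraints, choose a world outside each of them that differs from $W$, and extend the chosen worlds to a pair. This pair lies in no member of the family other than $W$, so it does not spread. Apply Theorem~\ref{th:main}(a) with $M=W$.\qed

\pf{Corollary \ref{cor:weak}}
In Example~\ref{ex:three} every pair spreads and lies in a member of the family, so Theorem~\ref{th:main}(b) applies with $M=W$. If (ESF-D) is forced, a dictator is forced at every pair $M$, and Theorem~\ref{th:main}(b) gives $M\in\F$. The converse is \cite[Theorem 6]{MP}.\qed

\pf{Theorem \ref{th:anon}}
The operator $\nabla^{\rm st}$ shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i) and take $N=\{1,2\}$. Choose a state for each total preorder, and define duels and cyclic profiles as before.

By anonymity, $[\{1\};a,b]$ and $[\{2\};a,b]=[\{1\};b,a]$ have the same best worlds. Write $a\rhd b$ if $a$ is one of them. By (ESF-P), $a\rhd b$ or $b\rhd a$ for all distinct $a,b$. Property (C1) of cyclic profiles holds. Moreover, if $|G_j|=1$, $v_j\rhd v_{j+1}$, and some $S\in\F$ meets $\{v_1,\dots,v_r\}$ exactly in $\{v_j,v_{j+1}\}$, then independence at $S$ gives $v_j\succeq v_{j+1}$.

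We claim that every nonempty $U\subseteq W$ contains a world that lies in all $S\in\F$ with $|S\cap U|\geq2$. Otherwise, take a minimal collection of these sets $S\cap U$ with empty intersection.
\begin{itemize}
\item If it has two members, choose $v_1\rhd v_2$ in the first and $v_3\rhd v_4$ in the second. The cyclic profile with $G_1=\{1\}$ and $G_3=\{2\}$ gives $v_1\succeq v_2\succ v_3\succeq v_4\succ v_1$.
\item If it has at least three members, minimality gives three worlds of $U$ such that any two of them lie in a member of $\F$ avoiding the third. Since $a\rhd b$ or $b\rhd a$ for each pair, they can be named so that $v_1\rhd v_2$ and $v_2\rhd v_3$. The cyclic profile with $G_1=\{1\}$ and $G_2=\{2\}$ gives $v_1\succeq v_2\succeq v_3\succ v_1$.
\end{itemize}
Both cases are contradictory, and the claim follows.

Now choose $w_1,w_2,\dots$ successively, taking for $w_h$ a world given by the claim for $U=W\setminus\{w_1,\dots,w_{h-1}\}$. Let $S\in\F$, and let $w_j,w_l$, with $j<l$, be its last two elements in this enumeration. For each $h\leq j$, the set $S$ has two worlds in $\{w_h,\dots,w_m\}$, so $w_h\in S$. Hence $S=\{w_1,\dots,w_j,w_l\}$, which proves (iii).\qed

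\pf{Proposition \ref{pr:ex}}
All the assignments depend only on the list of states.

The components $\Ser(g)$, $\Rev$ and $\Sum(s)$ satisfy Properties 3 and 4. For $\Sum(s)$, add the inequalities of the two parts. For the other two, the agent who decides a comparison in the whole society also decides it in the part containing that agent, and the society ties two worlds only when both parts do.

Properties 3 and 4 pass to $\mathrm{lex}(f_1,f_2)$, and hence to longer combinations. Indeed, suppose that both parts weakly prefer $x$ to $y$ under the combination. Then they do so under $f_1$. If one part does so strictly under $f_1$, so does the whole society. Otherwise both parts tie $x$ and $y$ under $f_1$, so does the whole society, and we apply the properties of $f_2$.

Consider any of the operators other than $\nabla^L$ on a one-agent profile $\succeq$. If $w\succeq w'$, every component ranks $w$ at least as high as $w'$. If $w\succ w'$, some component separates them: $\Ser$, $\Rev$, or $\Sum(t_j)$ with $w_j=w'$. So the profile $\succeq$ is assigned $\succeq$ itself. This gives richness, Property 1 and the one-agent case of Property 2. These operators are therefore rich ES fusion operators.

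\smallskip
\emph{Collapsing operators.} If $|S\cap V|\leq1$, then $g_V(\succeq)$ and $\succeq$ agree on $S$. If $S\supseteq W\setminus V$, the restriction of $\succeq$ to $S$ shows which worlds of $S$ are merged. In both cases the agents' orders on $S$ determine the social order on $S$.

Let $x,y\in M\cap V$ be distinct and let $N=\{1,2\}$. Suppose that agent 1 has $x\succ y$, agent 2 has $y\succ x$, and both tie all other worlds below these two. Then $g_V$ ties $x$ and $y$ for both agents, and $C_\Phi(M)=\{y\}$. So agent 1 is not a dictator at $M$. The profile $(E_{\{x\}},E_{\{y\}})$ gives $C_\Phi(M)=\{x\}$, so agent 2 is not one either.

\smallskip
\emph{Reference operators.} The score $s(\succeq,w)$ depends only on the restriction of $\succeq$ to $K\cup\{w\}$. This gives independence at every $S\supseteq K$.

For $\nabla^a$, let one of two agents have $w\succ a$ and the other $a\succ w$. The total scores of $a$ and $w$ are $2$ and $1$, whichever agent prefers $w$. So there is no dictator at $\{a,w\}$.

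For $\nabla^{A,A'}$, the score $\sigma$ is weakly increasing along $\succeq$, so $s=\sigma$ on $K$. If $A$ is not tied, exactly one chosen cut separates its worlds: were the cut chosen for $A'$ to separate them, the same cut would have been chosen for both pairs. So each agent contributes $1$, $0$ or $-1$ to the score difference on $A$, according to that agent's order on $A$. Thus $A$ is decided by majority, with ties broken by $\Ser$. This rule is independent at $A$ and has no dictator in a society of three agents. The same holds for $A'$.

\smallskip
\emph{Deferring operators.} A one-agent profile is assigned its own preorder, so $\nabla^L$ is rich. On a pair other than $\{x,y\}$, society follows its first agent. On $\{x,y\}$ it follows its first agent whose state is not $L$, if there is one, and follows $L$ otherwise. So on each pair the verdict of a society equals the verdict of one of the two parts of any partition. Properties 3 and 4$'$ follow.

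The social preorder differs from that of the first agent only if the latter is $L$, and then only on $\{x,y\}$. This does not affect the best worlds of $S$ if $\{x,y\}\not\subseteq S$. Nor does it if $S\not\subseteq M$, because $L$ puts $W\setminus M$ on top. So $\nabla^L$ is independent at these constraints. The profile $(L,E_{\{y\}})$ gives $C_\Phi(M)=\{y\}$, against the first agent. The profile $(E_{\{x\}},E_{\{y\}})$ gives $C_\Phi(M)=\{x\}$, against the second.

\smallskip
\emph{Staircase operators.} Anonymity is clear. It excludes a dictator at any constraint, as one sees by exchanging the states of two agents with different unique best worlds in that constraint.

Let $S=\{w_1,\dots,w_j,w_l\}$. Any pair in $S$ has the form $\{w_h,w\}$ with $h\leq j$. The scores of these two worlds with indices at most $h$ are determined by the agents' orders on $S$. If the worlds tie under both $\Sum(s_h)$ and $\Sum(t_h)$, then every agent has $w\succeq w_h$ and no agent has $w\succ w_h$. In that case all agents tie them, and so do all components. Hence their social comparison is determined by the agents' orders on $S$.\qed

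\end{document}
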